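# High-SNR Capacity of Vertically-Drifted First Arrival Position Channels, and a Quadratic Law for the Optimal Alphabet in the 2D Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vertically-drifted first arrival position channel under a large covariance constraint, with the distance $\lambda>0$ and the normalized drift speed $u>0$ fixed. In 2D and 3D media, we show that the capacity falls short of the Gaussian maximum-entropy bound by $\exp(-(1+o(1))u^2\sigma_{\min}/2)$, where $\sigma_{\min}$ is the least eigenvalue of the constraint. In a 2D medium, where the input is scalar, we also determine the asymptotic size and layout of the capacity-achieving alphabet. It has $\big(\frac14+\frac{\lambda u}{6\pi}+o(1)\big)\mathrm{SNR}^2$ release positions, distributed according to an explicit density. No peak constraint is imposed. The count follows from a sum rule for the complex zeros of the optimality condition, together with an inverse Sturm–Liouville construction that controls the edge of the support.

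## I. Introduction

In diffusion-based molecular communication, a transmitter releases molecules into a fluid and an absorbing receiver records their arrival. Encoding information in the release time gives the first arrival time channel [2]. Encoding it in the release position gives the first arrival position (FAP) channel [3]. In a $\mathrm D$-dimensional medium the latter is an additive channel $\boldsymbol Y=\boldsymbol X+\boldsymbol N$ on $\mathbb R^d$, with $d=\mathrm D-1$.

For the 2D FAP channel, equally spaced $M$-ary modulation was evaluated numerically in [3]. Lo, Lee and Hsieh [1] dropped the assumption on the modulation and posed the problem
$$C(\Sigma)=\sup_{\mathbb E[\boldsymbol X\boldsymbol X^{\mathsf T}]\preceq\Sigma}I(\boldsymbol X;\boldsymbol Y)\tag{1}$$
for vertically-drifted FAP (VDFAP) noise; see also [4]. Their upper bound, stated in 3D, is
$$U(\Sigma)=\tfrac12\log\det\!\big(2\pi e(\Sigma+\tfrac\lambda u\mathbb I_d)\big)-h(\boldsymbol N).\tag{2}$$
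Lee [5] proved that $U-C=O(P^{-4})$ under a total power constraint $P$.

Less is known about the input that attains (1). In the scalar case it has finite support, by the theory of Fahs and Abou-Faycal [6], which does not give the number of points. Under a mean-displacement constraint in 3D, Lee [7] found a transition from finitely to infinitely many rings and left the growth of their number open.

For the peak-limited Gaussian channel the counting problem goes back to Smith [8]. It was approached through zero counting in [9], and the $4/3$-power law discussed in [10] was recently proved [11]–[13]. The zero counts in [9], [13] use the variation-diminishing property of the Gaussian kernel. The VDFAP kernel lacks this property, because the reciprocal of its Laplace transform is not entire. Moreover, the endpoints of the support in (1) are themselves unknown.

We prove two results, each for all fixed $\lambda,u>0$.

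- For $\mathrm D=2,3$, the gap $U-C$ is exponentially small as $\sigma_{\min}\to\infty$, and we find its exact exponent (Theorem 1).
- For $\mathrm D=2$, the optimal input has $\big(\frac14+\frac{\lambda u}{6\pi}+o(1)\big)\mathrm{SNR}^2$ mass points as $\mathrm{SNR}\to\infty$. We also find their limiting distribution and the location of the outermost point (Theorem 2).

The second is the main result. Its proof uses Carleson's contour construction [14, Ch. VIII] and the similarity principle for generalized analytic functions [15]. Our substitute for variation diminishing adapts Kwaśnicki's factorization of bell-shaped functions and its connection with elliptic equations [16], [17].

Section II describes the model, and Section III deconvolves a Gaussian density by the noise. Section IV bounds the capacity. Section V counts the mass points, and Section VI concludes.

## II. System Model

We use the ideal model of [1], with $d\in\{1,2\}$. The transmitter and the receiver are parallel hyperplanes at distance $\lambda$, and a constant perpendicular drift points toward the receiver. We write $u>0$ for the drift speed divided by the variance rate of the diffusion; this is $|u|$ in [1]. Positions are set and measured exactly, the transmitter is transparent, the receiver absorbs, and molecules move independently.

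Let $f$ be the noise density. Continuing the characteristic function of [1] gives
$$\hat f(\zeta):=\mathbb E\,e^{\zeta^{\mathsf T}\boldsymbol N}=\exp\big(\lambda u-\lambda\sqrt{u^2-\zeta^{\mathsf T}\zeta}\big),\qquad\|\operatorname{Re}\zeta\|\le u.\tag{3}$$
The covariance is $(\lambda/u)\mathbb I_d$, and every one-dimensional projection is VDFAP noise with $d=1$. **In all proofs we take $\lambda$ as the unit of length**, so that $\lambda=1$ and $u$ stands for $\lambda u$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $u$.

For $d=1$,
$$f(z)=\frac{ue^u}{\pi}\frac{K_1(u\sqrt{1+z^2})}{\sqrt{1+z^2}}=\frac{e^u}{\pi(1+z^2)}+f_1(z)\log(1+z^2)+f_2(z),\tag{4}$$
with $f_1,f_2$ entire and cuts along $\pm i[1,\infty)$. On $\mathbb R$ we have $f(x)\asymp(1+|x|)^{-3/2}e^{-u|x|}$ and $|f'|\lesssim f$.

Put $f_u(z)=e^{uz}f(z)$ and $k(z)=e^{-uz/2}(f*f_u)(z)$. The function $k$ is even, since $\hat k(s)=\hat f(s-\frac u2)\hat f(s+\frac u2)$. Both $\hat f$ and $\hat k$ are bounded and holomorphic off two real half-lines. Wrapping the inversion contour around the positive one gives, for $\operatorname{Re}z>0$,
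$$f(z)=\frac{e^u}\pi\int_u^\infty e^{-sz}\sin\sqrt{s^2-u^2}\,ds,\qquad k(z)=\frac1\pi\int_{u/2}^\infty e^{-sz}|\hat k(s)|\sin\vartheta(s)\,ds,\tag{5}$$
$$\vartheta(s)=\sqrt{(s+u/2)^2-u^2}+\sqrt{\big((s-u/2)^2-u^2\big)_+}.\tag{6}$$
Hence, for $j\le2$ and $x=\operatorname{Re}z$ positive and bounded away from zero,
$$|f_u^{(j)}(z)|+|(f*f_u)^{(j)}(z)|\lesssim x^{-3/2-j},\qquad|f_u^{(j)}(-z)|\lesssim e^{-2ux}.\tag{7}$$
Also $\hat k(i\xi)=e^{2u-2|\xi|}(1-u^2/|\xi|+O(\xi^{-2}))$. Thus, as $z\to2i$ with $\operatorname{Im}z\le2$,
$$k(z)=\frac{e^{2u}}{2\pi i(z-2i)}+O\big(\big|\log|z-2i|\big|\big).\tag{8}$$

For positive functions we write $\mathcal D(p\|q)=\int(p\log\frac pq-p+q)$. The integrand satisfies
$$(\sqrt p-\sqrt q)^2\le p\log\tfrac pq-p+q\le\min\Big\{\tfrac{(p-q)^2}q,\ |p-q|\big(1+\log^+\tfrac pq\big)\Big\}.\tag{9}$$

## III. Deconvolution by the VDFAP Distribution

The bound (2) would be attained by a Gaussian output. We examine the signed input that produces one.

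### A. An Inversion Formula

Let $q$ be the density of $\mathcal N(0,S)$, and let $S_{\min}$ be the least eigenvalue of $S$. For $\|\theta\|\le u$ define
$$m(x)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{\exp(-\zeta^{\mathsf T}x+\zeta^{\mathsf T}S\zeta/2)}{\hat f(\zeta)}\,d\xi,\quad\zeta=\theta+i\xi,\qquad\gamma=\frac mq.\tag{10}$$
Since $|1/\hat f(\zeta)|\lesssim e^{\|\xi\|}$, the integral does not depend on $\theta$, and $f*m=q$. For $S_{\min}$ bounded below,
$$|m(x)|\lesssim(\det S)^{-1/2}\exp(-\theta^{\mathsf T}x+\theta^{\mathsf T}S\theta/2).\tag{11}$$
If $\|S^{-1}x\|\le u$, take $\theta=S^{-1}x$. With $Z$ standard normal,
$$\gamma(x)=\mathbb E\big[1/\hat f(\theta+iS^{-1/2}Z)\big]=1/\hat f(\theta)+o(1)\tag{12}$$
uniformly as $S_{\min}\to\infty$. The main term lies in $[e^{-u},1]$.

### B. The First Zero

**Lemma 1.** *Let $d=1$ and $S\to\infty$. The first positive zero of $\gamma$ is*
$$A=uS+(1+o(1))\sqrt{\tfrac12S\log S}.$$
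*Put $L=S/(A-uS)$. Then $L\gamma(A+x)\to-e^{-u}x$ locally uniformly, and*
$$\gamma(x)\asymp\min\{1,(A-|x|)/L\},\quad|\gamma'(x)|\lesssim1/L\qquad(|x|<A),\tag{13}$$
$$|m(A+x)|\lesssim L^{-1}q(A)(1+x)^2e^{-ux}\qquad(x\ge0).\tag{14}$$

The calculation is in Appendix A.

## IV. Bounds on the Capacity of 2D and 3D VDFAP Channels

**Theorem 1.** *Fix $d\in\{1,2\}$ and $\lambda,u>0$. There is a constant $c$ such that, for every $\Sigma$ with $S_{\min}=\sigma_{\min}+\lambda/u$ sufficiently large,*
$$e^{-u^2S_{\min}/2-c\sqrt{S_{\min}\log S_{\min}}}\le U(\Sigma)-C(\Sigma)\le c\,S_{\min}^{d/2}\,e^{-u^2S_{\min}/2}.\tag{15}$$

In this section $S=\Sigma+u^{-1}\mathbb I_d$ and $s=S_{\min}$.

### A. Lower Bound

*Proof of the right inequality in (15).* Write $y=S^{-1/2}x$. By (12), $m\asymp q$ on $\|y\|\le u\sqrt s$. Elsewhere, (11) with $\theta=u\sqrt s\,S^{-1/2}y/\|y\|$ gives
$$|m|\lesssim(\det S)^{-1/2}e^{u^2s/2-u\sqrt s\|y\|}.$$
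Therefore
$$\varepsilon:=\int_{\|y\|>u\sqrt s}(1+\|y\|^2)|m|\,dx\lesssim s^{d/2}e^{-u^2s/2}.$$

The signed density $m$ has mass one and second-moment matrix $\Sigma$. Restrict it to $\|y\|\le u\sqrt s$. Restore these moments by adding $m\mathbf 1_{\|y\|\le1}$ times an even quadratic polynomial in $y$. Since $m\asymp q$ there, the Gram matrix of this linear system is uniformly positive definite, so the coefficients are $O(\varepsilon)$.

For large $s$ the result is an admissible probability density. Its output $p$ has covariance $S$ and satisfies $p\lesssim(\det S)^{-1/2}$. By (9),
$$U-I(\boldsymbol X;\boldsymbol Y)=\mathcal D(p\|q)\lesssim\int(1+\|y\|^2)|p-q|\,dx\lesssim\varepsilon.\qquad\blacksquare$$

### B. Upper Bound

*Proof of the left inequality in (15).* Every admissible output $p$ satisfies $U-I\ge\mathcal D(p\|q)$. Projecting onto an eigenvector for $s$ does not increase the divergence, so we may assume $d=1$ and $S=s$.

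For $h\ge0$ and all $y$ we have $f(y+h)\gtrsim(1+h)^{-3/2}e^{-uh}f(y)$, and $p$ inherits this inequality. Take $h=2\sqrt{s\log s}$ and $y\in[us,us+1]$. Then
$$\frac pq(y+h)\gtrsim(1+h)^{-3/2}s^2\,\frac pq(y).$$
For large $s$, each such $y$ has either $(p/q)(y)\le\frac12$ or $(p/q)(y+h)\ge2$. By (9), $\mathcal D(p\|q)\gtrsim q(us+h+1)$, which is the claim. $\blacksquare$

## V. The Optimal Input of the 2D VDFAP Channel

From now on $d=1$, $\Sigma=P$ and $\mathrm{SNR}=P/\mathbb E N^2=uP/\lambda$.

**Theorem 2.** *Fix $\lambda,u>0$, and let $x_1<\dots<x_M$ be the mass points of the capacity-achieving input. As $P\to\infty$,*
$$M=\Big(\frac14+\frac{\lambda u}{6\pi}+o(1)\Big)\mathrm{SNR}^2,\qquad x_M=uP+(1+o(1))\sqrt{\tfrac12P\log P}.\tag{16}$$
*Moreover, $\mathrm{SNR}^{-2}\sum_j\delta_{x_j/(uP)}$ converges weakly to*
$$\kappa_*(dt)=\frac14\Big(1-|t|+\frac{\lambda u}{2\pi}(1-t^2)\Big)dt,\qquad|t|\le1.\tag{17}$$

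### A. The Optimality Condition

By [6, Sec. IV], an optimal input exists, and its output $p$ satisfies
$$\mathcal D(f(\cdot-x)\|p)\le C+c_1(x^2-P)$$
for some $c_1\ge0$, with equality on the support. The input is unique and even, because entropy is strictly concave and $\hat f$ has no zeros.

The left side tends to infinity with $|x|$, so $c_1>0$ and the constraint is active. It is also real analytic and $O(1+|x|)$, so the support is finite. Taking $x=0$ gives $c_1\le C/P\to0$.

Use the notation of Section III with $S=1/(2c_1)$. Multiplying the input by a suitable positive constant gives a measure $\mu$ for which
$$p=f*\mu,\qquad v=\log(p/q),\qquad G:=f*v\ge0,\qquad G(x_j)=0.\tag{18}$$
By convexity, $\mu$ minimizes $\mathcal D(f*\mu\|q)$ among finite positive measures. Appendix B deduces the following description of the edge of its support.

**Lemma 2.** *We have $S=P+O(1)$ and $x_M=A+O(1)$. Every sequence $P\to\infty$ has a subsequence along which*
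$$\frac{Le^{ux}}{q(A)}\mu(A+dx)\to\tilde\mu\ \text{ vaguely},\qquad LG(A+z)\to G_\infty(z)\ \text{ locally uniformly on }|\operatorname{Im}z|<2.$$
*The support of $\tilde\mu$ is bounded above and consists of real zeros $\xi_j$ of $G_\infty$. Furthermore, $\tilde\mu([x-1,x+1])\lesssim(1+|x|)^2$, and*
$$G_\infty''=(f*f_u)''*\tilde\mu,\qquad G_\infty'(x)\to1\quad(x\to+\infty).\tag{19}$$

Lemmas 1 and 2 give the formula for $x_M$, and show that $A\sim\mathrm{SNR}$. It remains to prove that $A^{-2}\sum_j\delta_{x_j/A}\to\kappa_*$.

### B. A Sum Rule

Put $H=\sqrt q\,G$ and $H_\infty(z)=e^{-uz/2}G_\infty(z)$. By (7) and (19), $H_\infty$ continues holomorphically along every vertical line that avoids the $\xi_j$.

Let $\alpha:[0,\infty)\to\mathbb C$ be continuous. For $t\ge0$ define $\Psi=\mathcal T_\alpha H$ by
$$\Psi(x+it)=H(x+it)+\sum_{n\ge1}\int_{t>t_1>\dots>t_n>0}\alpha(t_1)\overline{\alpha(t_2)}\alpha(t_3)\cdots H\big(x+i(t-2t_1+2t_2-\cdots\pm2t_n)\big)\,dt_1\cdots dt_n,$$
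and set $\Psi(\bar z)=\overline{\Psi(z)}$. The definition applies to any function that is real on $\mathbb R$ and holomorphic near the segment from $x-it$ to $x+it$. It is the Picard series for
$$\partial_t\Psi=i\partial_x\Psi+\alpha(t)\overline\Psi,\qquad\Psi|_{\mathbb R}=H.\tag{20}$$
Integrating over $t_n$ first shows that, for $t\le2$,
$$|\Psi(x+it)-H(x+it)|\lesssim\int_{-t}^t|H(x+iy)|\,dy.\tag{21}$$

By (20), $|\bar\partial\Psi|\lesssim|\Psi|$. The similarity principle [15] states that such a function is locally a holomorphic function times a continuous nonvanishing one. Its zeros therefore have positive integer orders and obey the argument principle.

Each $x_j$ is at least a double zero of $\Psi$, and it produces singularities near $x_j\pm2i$. Balancing the zeros against these singularities gives the next lemma, which is proved in Appendices C and D.

**Lemma 3.** *Fix $\alpha$ and a subsequence as in Lemma 2. For every small $\delta>0$ there is a further subsequence along which $A^{-2}\sum_j\delta_{x_j/A}$ converges to a finite measure $\kappa$. There are also odd integers $n_\pm$ and a nonnegative measure $\kappa_0$ on $[-1,1]$, of mass $n_++n_-$, such that*
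$$4\int\psi''d\kappa+\int\psi\,d\kappa_0=n_+\psi(1)+n_-\psi(-1)+\frac u\pi\int_{-1}^1t\psi'(t)\,dt+O(\delta\|\psi\|_{C^1})\tag{22}$$
*for all $\psi\in C^2[-1,1]$. The implied constant depends only on $u$ and $\alpha$. In addition:*

1. *If $\alpha=0$, then $n_+=n_-$ and $\kappa_0(\{0\})\ge2$.*
2. *There is $R>0$, with some $\xi_j>-R$, such that $\Psi_\infty=\mathcal T_\alpha H_\infty$ has no zero on the segment from $-R$ to $-R+2i$. The change of its argument along this segment differs from $\pi n_+$ by less than $\pi/2$.*

Fix a subsequential limit $\kappa$, which is even. Let $g\ge0$ be even and continuous, and let $\psi_g''=g$ with $\psi_g(0)=\psi_g'(0)=0$. Direct integration gives
$$2\int g\,d\kappa_*=\psi_g(1)+\frac u\pi\int_0^1t\psi_g'(t)\,dt.\tag{23}$$
It suffices to show that $\int g\,d\kappa=\int g\,d\kappa_*$ for every such $g$.

### C. Lower Bound

Take $\alpha=0$ and $\psi=\psi_g$. Since $0=\psi_g(0)\le\psi_g\le\psi_g(1)$, part 1 of Lemma 3 gives
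$$\int\psi_g\,d\kappa_0\le(2n_+-2)\psi_g(1).$$
The unknown integer now cancels in (22). Using (23) and letting $\delta\to0$, we obtain $\int g\,d\kappa\ge\int g\,d\kappa_*$.

### D. Upper Bound

Here we need a bound on $n_+$, which we obtain by choosing $\alpha$.

**Lemma 4.** *There is a continuous $\alpha$, depending only on $u$, for which $n_+\le1$ in Lemma 3.*

*Proof. Step 1: choice of $\alpha$.* The function $\vartheta$ increases strictly from $\vartheta(u/2)=0$, and $\vartheta(s)=2s-u^2/s+O(s^{-3})$. Define $s_n$ by $\vartheta(s_n)=n\pi$ for $n\ge1$. Then
$$s_n^2=(n\pi/2)^2+u^2+O(n^{-2}).$$
We use the inverse spectral theorem [18, Ch. 6]: every strictly increasing real sequence $(n\pi/2)^2+c+\epsilon_n$ with $(\epsilon_n)\in\ell^2$ is the Dirichlet spectrum of $-d^2/dt^2+V$ for some real $V\in L^2[0,2]$.

Choose $V$ with spectrum $(s_n^2)$. Let $\mathsf y(t,s)$ solve $-\mathsf y''+V\mathsf y=s^2\mathsf y$ with $\mathsf y(0)=0$ and $\mathsf y'(0)=1$. For $s>0$, the function $\mathsf y(2,s)$ is positive below $s_1$ and changes sign exactly at the $s_n$. Hence
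$$\mathsf y(2,s)\sin\vartheta(s)>0\quad\text{for almost every }s>u/2.\tag{24}$$
Since $u/2<s_1$, the equation with $s=u/2$ has a solution $\mathsf y_0>0$ on $[0,2]$. Put $a=\mathsf y_0'/\mathsf y_0$ and $\alpha=iu/2-a$, extended continuously beyond $t=2$.

*Step 2: monotonicity on the line $\operatorname{Im}z=2$.* Using $a'=V-u^2/4-a^2$ in (20), one checks that for real $s$,
$$\mathcal T_\alpha[e^{sz}](x+it)=e^{sx}\big(\mathsf y'-a\mathsf y+i(s+\tfrac u2)\mathsf y\big).$$
Write $\mathsf D=\partial_x+u/2$. The imaginary part of (20) gives $\operatorname{Im}\Psi(x+2i)=\mathsf D\mathcal YH(x)$, where
$$\mathcal YH(x)=\int_0^2\frac{\mathsf y_0(2)}{\mathsf y_0(t)}\operatorname{Re}\mathcal T_\alpha H(x+it)\,dt.$$
The operator $\mathcal Y$ commutes with $\mathsf D$ and maps $e^{sz}$ to $\mathsf y(2,s)e^{sx}$.

By (19), $\mathsf D^2H_\infty=\sum_jc_j\mathsf D^2k(\cdot-\xi_j)$, where $c_j=e^{-u\xi_j/2}\tilde\mu(\{\xi_j\})>0$. Apply $\mathcal Y$ and use (5) and (24). For $x\notin\{\xi_j\}$ we get
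$$\mathsf D\operatorname{Im}\Psi_\infty(x+2i)=\sum_j\frac{c_j}\pi\int_{u/2}^\infty\big(s\mp\tfrac u2\big)^2\,\mathsf y(2,s)\sin\vartheta(s)\,|\hat k(s)|\,e^{-s|x-\xi_j|}\,ds>0,$$
with the upper sign when $x>\xi_j$. Thus $e^{ux/2}\operatorname{Im}\Psi_\infty(x+2i)$ increases strictly on each interval free of the $\xi_j$. In particular, it changes sign at most once there.

The function $H_\infty-c_jk(\cdot-\xi_j)$ is holomorphic near the vertical line through $\xi_j$, because its image under $\mathsf D^2$ is. By (8) and (21), near $\xi_j+2i$,
$$\Psi_\infty(z)=\frac{c_je^{2u}}{2\pi i(z-\xi_j-2i)}+O\big(\big|\log|z-\xi_j-2i|\big|\big).\tag{25}$$

*Step 3: counting.* Let $n\ge1$ be the number of $\xi_j>-R$. By (7) and (19), $G_\infty(x+iy)\sim x$ as $x\to+\infty$, uniformly for $|y|\le2$. The formula for exponentials, with $s=-u/2$, then gives
$$\Psi_\infty(x+it)\sim xe^{-ux/2}\,\mathsf y_0(0)/\mathsf y_0(t)>0.$$

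Start at a large real point, go up to height 2, and move left to $-R+2i$. Pass just below each pole and each zero on this line. Such a zero is simple by Step 2, so the detour adds no sign change of $\operatorname{Im}\Psi_\infty$.

The argument is near zero when we reach height 2. By (25), it is congruent to $-\pi/2$ just right of each pole and increases by $\pi$ below it. By Step 2, it is at most $3\pi/2$ on reaching the first pole, and it gains at most $\pi$ between consecutive poles. After the last pole it is therefore at most $2\pi n+\pi/2$.

At most one further sign change occurs, and $\operatorname{Re}\Psi_\infty(-R+2i)<0$ by part 2 of Lemma 3. So the argument at $-R+2i$ is less than $2\pi n+3\pi/2$. After descending to $-R$, it is less than $2\pi n+2\pi-\pi n_+$.

This path and its mirror image enclose at least $2n$ zeros, since $G_\infty\ge0$ on $\mathbb R$. The final argument is thus at least $2\pi n$, which forces $n_+<2$. $\blacksquare$

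*Completion of the proof of Theorem 2.* Let $\chi\ge0$ be continuous, vanish on $[-1,-\varepsilon]$, and satisfy $\chi(t)+\chi(-t)=1$. Take $\psi''=g\chi$ with $\psi(-1)=\psi'(-1)=0$. Then $\psi\ge0$, and $4\int\psi''d\kappa=2\int g\,d\kappa$ because $\kappa$ is even. Lemmas 3 and 4 give
$$2\int g\,d\kappa\le\psi(1)+\frac u\pi\int_{-1}^1t\psi'(t)\,dt+O(\delta).$$
As $\varepsilon\to0$, $\psi\to\psi_g\mathbf 1_{t>0}$ in $C^1$. Letting $\delta\to0$ and using (23) yields $\int g\,d\kappa\le\int g\,d\kappa_*$.

Hence $\kappa=\kappa_*$. Every sequence $P\to\infty$ has a subsequence to which this applies, which proves (17). Taking total masses gives the formula for $M$. $\blacksquare$

## VI. Conclusion

For fixed positive drift, the upper bound of [1] gives the capacity of the 2D and 3D VDFAP channels up to an exponentially small error, whose exponent we determined. In 2D the optimal modulation is $M$-ary with $M$ quadratic in the SNR. Its points are unequally spaced, with the greatest density at the center. Their number is of order $e^{4C}$, far more than the $e^C$ required by counting alone.

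We have not proved a corresponding count in 3D. For isotropic constraints, an extension would need control of the zeros near the axis of symmetry, which our argument does not provide.

## Appendix A. Calculation of the First Zero

Let $x\ge0$ and $\tau=(x-uS)/\sqrt S\le\sqrt{\log S}$. Move the contour in (10) to $\operatorname{Re}\zeta=x/S$, going around the cut $[u,x/S]$ if $\tau>0$. This gives
$$\gamma(x)=\mathbb E\big[1/\hat f(x/S+iZ/\sqrt S)\big]-e^{-u}J(\tau),$$
$$J(\tau)=\sqrt{\frac2\pi}\int_0^{\tau_+}\sin\sqrt{\frac{2uy}{\sqrt S}+\frac{y^2}S}\;e^{(\tau-y)^2/2}\,dy.$$
The expectation equals $1/\hat f(\min\{x/S,u\})+o(1)$. Its $x$-derivative is $O(S^{-3/4})$, since $(1/\hat f)'$ has only inverse square-root singularities.

The sine equals $(1+o(1))\sqrt{2uy}\,S^{-1/4}$. So $J$ is increasing for $\tau>0$, and $J,J'=o(1)$ for bounded $\tau$. As $\tau\to\infty$, Laplace's method gives
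$$J\sim cS^{-1/4}\tau^{-3/2}e^{\tau^2/2},\qquad J'\sim\tau J,$$
with $c>0$. The first zero thus occurs at a point $\tau_*$ with $J(\tau_*)\to1$. Consequently $\tau_*^2\sim\frac12\log S$ and $L=\sqrt S/\tau_*$, and
$$\gamma(A+Ly)\to e^{-u}(1-e^y)\quad\text{in }C^1_{\rm loc}.$$
Together with the estimates on $J$ and $J'$, this proves (13) and the local limit. It also proves (14) for $x\le L$.

For $x>L$, (11) with $\theta=u$ gives $|m(A+x)|\lesssim q(A)e^{\tau_*^2/2}e^{-ux}$. Since $e^{\tau_*^2/2}=S^{1/4+o(1)}\le L\le x^2/L$, (14) follows. $\blacksquare$

We record one further inequality. On $(-\infty,A]$, the logarithm of $e^{ux}q(x)$ has slope at least $-1/L$ and falls by at most $\tau_*^2/2\le\log L$. Hence
$$q(x-y)\lesssim(1+y)e^{uy}q(x)\qquad(x\le A,\ y\ge0).\tag{26}$$

## Appendix B. Derivation of the Edge Limit

Write $I_x=[x-1,x+1]$ and $\bar\gamma(x)=\min\{1,(1+A-|x|)/L\}$. By the *bulk limit* we mean $S\to\infty$, with $x=x(S)$ and $A-|x|\to\infty$.

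**The divergence.** Let $p_1=f*(m\mathbf 1_{[-A,A]})$. By (14),
$$|p_1-q|(A+h)\lesssim L^{-1}q(A)(1+|h|)^3e^{-u|h|}\qquad(h\ge-A).$$
For $h\le L$ we have $q(A+h)\gtrsim q(A)e^{-uh_+}$, and we use the first upper bound in (9). For $h>L$ the second contributes at most $q(A)S^{O(1)}e^{-uL}$. Since $\mu$ is a minimizer,
$$\mathcal D:=\mathcal D(p\|q)\le\mathcal D(p_1\|q)\lesssim q(A)/L^2.\tag{27}$$
Apply $\int g(p-q)\le\mathcal D+\int(e^g-1-g)q$ with $g=\pm\sqrt{\mathcal D}$ and $g=\pm\sqrt{\mathcal D}\,y^2/S$. It follows that $P+1/u=S(1+O(\sqrt{\mathcal D}))$, so $S=P+O(1)$.

**Local bounds.** For $|x|\le A$ we have $q(x)\ge q(A)e^{u(A-|x|)/2}$. The function $v$ is uniformly Lipschitz on $[-2A,2A]$. By (9) and (27), it therefore tends to zero uniformly on $[-A-1,A+1]$, and
$$\int_{I_x}\big(|v|+|p/q-1|\big)\lesssim L^{-1}e^{-u(A-|x|)/4}\qquad(|x|\le A).\tag{28}$$

Put $\nu=\mu-m\,dx$, so that $f*\nu=p-q$. By (11), any fixed Gaussian density $\chi$ equals $f*g$ with $|g(x)|\lesssim e^{-u|x|}$. Use the inequality
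$$|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$$
and Cauchy–Schwarz to obtain
$$|\chi*\nu(x)|=|g*(p-q)(x)|\lesssim\sqrt{\mathcal D\max\{q(x),q(A)\}}.\tag{29}$$
Since $\mu\ge0$, Lemma 1 and (29) give
$$|\nu|(I_x)+\mu(I_x)\lesssim\begin{cases}q(x)\bar\gamma(x),&|x|\le A,\\ q(A)/L,&|x|\ge A.\end{cases}\tag{30}$$
With (26), this implies, for $0\le x\le A$ and all real $y$,
$$e^{uy}|\nu|(I_{x+y})\lesssim q(x)\bar\gamma(x)(1+|y|)^2e^{uy_+}.\tag{31}$$
By (7), the right side is integrable against $|f_u''(-y)|$.

In the bulk limit, (29) shows that every vague limit of $\nu(x+\cdot)/m(x)$ is annihilated by all Gaussian convolutions. Such a limit grows at most exponentially, so it vanishes:
$$\nu(x+\cdot)/m(x)\to0\quad\text{vaguely}.\tag{32}$$
In particular, $x_M\ge A-O(1)$.

**Beyond the edge.** Fix $h_0\ge0$. Let $\mu_0$ be the restriction of $\mu$ to $(-\infty,A+h_0]$, and put $v_0=\log(f*\mu_0/q)$. For $y=A+h$ with $h\ge-1$,
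$$v_0'(y)=\frac1L+\frac hS+\frac{\int f_u'(y-x)e^{ux}\,d\mu_0(x)}{\int f_u(y-x)e^{ux}\,d\mu_0(x)}.$$
Fix $T>1$. The part of the numerator with $y-x\ge TL$ contributes $O(1/(TL))$ to the quotient, since $|f_u'(n)|\lesssim f_u(n)/n$ for $n\ge1$.

The remaining part is empty unless $h\le TL+h_0$. In that case (7) and (30) bound it by a constant times $e^{uA}q(A)L^{-1}(2+h)^{-1/2}$. The denominator is then at least a constant times $e^{v_0}e^{uA}q(A)$. Thus
$$|Lv_0'(A+h)-1-hL/S|\le c/T+c_{T,h_0}\,e^{-v_0(A+h)}(2+h)^{-1/2}.\tag{33}$$

First take $h_0=0$ and $c/T\le1/4$. By (28) and (30), $|v_0|\lesssim1/L$ at some point of $[A-1,A]$. Integrating (33) gives $Lv_0(A+h)\ge h/2-O(1)$ as long as $v_0\ge-1$, and hence for all $h\ge0$.

Since $v\ge v_0$ and $v$ is even, (28) now yields $LG(A+h)\ge h/2-O(1)$. Therefore $x_M\le A+O(1)$. We may thus choose $h_0$ with $v_0=v$, and (33) gives
$$|v(A+h)|\lesssim(1+h)^2/L\qquad(h\ge0).\tag{34}$$

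**The limit.** By (31) and Lemma 1, along a subsequence,
$$Le^{ux}\nu(A+dx)/q(A)\to\tilde\mu+e^{-u}x\,dx,$$
where $\tilde\mu$ has the stated growth. Put $\rho(z)=Le^{uz}(p-q)(A+z)/q(A)$. Since $f_u''$ annihilates affine functions, dominated convergence gives $\rho''\to f_u''*\tilde\mu$ locally uniformly on $|\operatorname{Im}z|<1$.

By (28), $\rho$ is bounded in $L^1[-1,1]$. Along a further subsequence it therefore converges on that strip to some $\rho_\infty$, and so does $Lv(A+\cdot)$. By (33), $\rho_\infty'(x)\to1$ as $x\to+\infty$.

In $G=f*v$, shift a bounded part of the path inside the strip and bound the rest by (28) and (34). This shows that $LG(A+\cdot)\to G_\infty=f*\rho_\infty$ locally uniformly on $|\operatorname{Im}z|<2$, and (19) follows. Finally, $G\mu=0$ passes to the limit. $\blacksquare$

## Appendix C. Continuation Toward the Singularities

Define
$$\sigma=\frac{\mu}{q\max\{\gamma,1/L\}},\qquad\Phi(z)=-\frac12+\frac1{2\pi i}\int\frac{d\sigma(x)}{\sinh(z-x)},\qquad\beta=e^{2u}\gamma\sqrt q.$$
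By (30), $\sigma(I_x)\lesssim1$ for all $x$. The function $\Phi$ has simple poles at the $x_j$, and
$$\operatorname{Re}\Phi(x-iy)+\frac12=\frac1{2\pi}\int\frac{\cosh(x-x')\sin y}{\sinh^2(x-x')+\sin^2y}\,d\sigma(x').\tag{35}$$
In the bulk limit, $\sigma(x+\cdot)$ tends to Lebesgue measure, by (13) and (32). Hence, locally uniformly,
$$\Phi(x+z)\to0\quad(-\pi<\operatorname{Im}z<0),\qquad\Phi(x+z)\to-1\quad(0<\operatorname{Im}z<\pi).\tag{36}$$

**Lemma 5.** *There is $c_0=c_0(u)>0$ with the following property. Fix $B$. In the bulk limit, suppose that $0<\eta\le\frac12$ and $|\Phi(x-iy)|\le\min\{B,c_0/\gamma(x)\}$ for all $y\in[\eta,1]$. Then $H$ continues holomorphically along the segment from $x$ to $x+i(2-\eta)$, and, uniformly in $\eta$,*
$$\frac{\Psi(x+i(2-\eta))}{\beta(x)}=\Phi(x-i\eta)+O\big(\gamma(x)|\Phi(x-i\eta)|^2\big)+o(1).\tag{37}$$

*Proof.* We first treat $H$, for which we may assume $x\ge0$. Put $\tilde\nu(dx')=e^{ux'}\nu(x+dx')/m(x)$ and
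$$\rho(z)=f_u*\tilde\nu(z)=e^{uz}(p-q)(x+z)/m(x).$$
By (31) and (32), $\rho''\to0$ locally uniformly on $|\operatorname{Im}z|<1$. By (28), the same is then true of $\rho$. Thus $v(x+z)=o(\gamma(x))$ on compact subsets of this strip.

Split $\tilde\nu$ by a continuous cutoff that equals 1 on $[-h,h]$ and is supported in $[-2h,2h]$. The far part of $\rho$ is holomorphic on $|\operatorname{Re}z|<h$. It tends to zero near the origin, and its second derivative tends to zero locally uniformly. So it tends to zero on $[-i,i]$.

Below the real axis, $\Phi(z)$ is the integral of $1/(2\pi i\sinh(z-x'))$ against $d\sigma-dx'$. Its far part also tends to zero. By (4) and (13), the kernels of the two near parts differ by
$$f(i-i\eta-x')\frac{m(x+x')}{m(x)}-\frac{e^u}{2\pi i\sinh(-i\eta-x')}=O\big(1+\big|\log|x'+i\eta|\big|\big).$$
The hypothesis and (35) give $\sigma([x-y,x+y])\lesssim(1+B)y$ for $\eta\le y\le1$. If $\eta\le h$, the difference therefore contributes $O((1+B)h\log(1/h))$. If $\eta>h$, both near parts tend to zero. Letting $h\to0$, we obtain
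$$(p-q)(x+i(1-\eta))=e^um(x)\big(\Phi(x-i\eta)+o(1)\big).\tag{38}$$
For small $c_0$ it follows that $|p/q-1|\le\frac12$ along the segment from $x$ to $x+i(1-\eta)$. So $v$ continues along this segment.

To continue $G(z)=\int f(z-x')v(x')\,dx'$ along $z=x+iy$, push the path upward near $x$, keeping it above $z-i$. For $y\le2-h$, the deformed part can stay in a fixed compact subset of the strip and away from the singularities. With (28) and (34), this gives $G(z)=o(\gamma(x))$.

For $\frac32\le y\le2-\eta$, collapse the path onto the cut. By (4),
$$G(x+iy)=e^uv(x+i(y-1))+\int_{\mathbb R}f(x+iy-x')v(x')\,dx'+O\Big(\int_0^{y-1}|v(x+it)|\,dt\Big).$$
The real integral is $o(\gamma(x))$ by (28) and (34). The last term is $o(\gamma(x))$ by bounded convergence.

Now insert (38) and expand the logarithm. We have
$$\frac{\sqrt{q(x+i(2-\eta))}}{q(x+i(1-\eta))}=\frac{1+O(\eta)+o(1)}{\sqrt{q(x)}},$$
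and $\eta\Phi(x-i\eta)=o(1)$ by (36). This proves (37) with $H$ in place of $\Psi$.

Finally, $H/\beta(x)$ is bounded on the segment and tends to zero at each fixed height below 2. By (21), $\Psi-H=o(\beta(x))$. $\blacksquare$

## Appendix D. Derivation of the Sum Rule

The function $G$ need not continue up to $\operatorname{Im}z=2$, because $p$ may have complex zeros. We therefore join $\Psi$ to $\Phi$ along a curve on which they nearly agree.

Put $w=\Phi/(1+\Phi)$. By (35), $|w|<1$ on $-\pi<\operatorname{Im}z<0$ and $|w|=1$ on $\mathbb R$. By Lemmas 1 and 2, the translates of $\sigma$, $\Phi$ and $w$ by $A$ converge; denote the last two limits by $\Phi_\infty$ and $w_\infty$. We call $-\operatorname{Im}z$ the *depth* of $z$.

### A. A Covering Estimate

We use the following form of Hayman's estimate [19].

*For each $\delta\in(0,\frac12)$ there is $\delta'\in(0,\delta)$ with this property. Let $W$ be holomorphic with $|W|\le1$ on $-\pi<\operatorname{Im}z<0$. If $|W(x-ih)|\ge\delta$ and $h\le1/100$, then the part of $\{|W|\le\delta'\}$ within distance $10h$ of $x$ is covered by discs of total diameter at most $h/10$.*

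To see this, map the strip onto the upper half-plane by $z\mapsto(1-e^{z-x})/h$. There $-\log|W|$ is nonnegative and superharmonic, and is at most $\log(1/\delta)$ at a point near $i$. In its Riesz–Herglotz representation, let $\mathfrak m$ be the boundary measure plus the Riesz measure weighted by $\operatorname{Im}\zeta$, restricted to $|\zeta|\le30$.

The mass of $\mathfrak m$ is $O(\log(1/\delta))$, as are the remaining terms on $|z|\le15$. The kernel against $\mathfrak m$ is $O(y^{-1}\log(1+y^2/|z-\zeta|^2))$, where $y=\operatorname{Im}z$. Hence
$$-\log|W(z)|\lesssim\log(1/\delta)+\sup_{r>0}\mathfrak m(\{|\zeta-z|<r\})/r,$$
and Vitali's covering lemma gives the claim.

### B. The Contour

Fix a small $\delta$. Let $\delta'$ correspond to $\delta$, and $\delta''$ to $\delta'$. Take $R_0$ large in terms of these numbers, so that the errors in (36) and (37) are as small as needed below when $A-|x|\ge R_0$ and $S$ is large.

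**The vertical sides.** Choose $R\in[R_0,R_0+1]$ with three properties.

(a) $|\Phi_\infty(-R-iy)|\le B$ for $0<y\le1$, where $B$ is an absolute constant.

(b) If $|w_\infty(-R-ih)|\ge\delta'$ with $h\le1$, then $|w_\infty(-R-iy)|>\delta''$ for $0<y\le h$.

(c) For $0\le y<2$, neither $\mathcal T_\alpha H_\infty(-R+iy)$ nor $\mathcal T_\alpha[H_\infty(-\,\cdot)](R+iy)$ vanishes.

For (a), apply the covering estimate to $(1-w_\infty)/2$ at fifty equally spaced points of depth $1/100$, and use (36) at greater depths. This excludes a set of $R$ of measure at most $1/20$.

For (b), let $h(x)$ be the greatest depth, up to 1, at which $|w_\infty|\ge\delta'$ below $x$. By (36), $h(x)\le1/100$. Vitali's lemma gives disjoint intervals $[x_i'-h_i,x_i'+h_i]$, with $h_i=h(x_i')$, such that every relevant $x$ has $|x-x_i'|\le3h_i$ and $h(x)\le2h_i$ for some $i$. The covering estimate then excludes measure at most $\sum h_i/10<1/10$.

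Property (c) excludes only countably many values. So $R$ exists. Put $A'=A-R$. By Lemma 2 and Hurwitz's theorem, only boundedly many $x_j$ have $|x_j|\ge A'$.

**The staircase.** Consider the compact set where $|w|\ge\delta$, $|\operatorname{Re}z|\le A'$ and the depth lies in $[0,1]$. By (36), its points have depth less than $\delta/2$.

By the covering estimate, each of its points $x-ih$ with $h>0$ lies in a box $(x-h_1,x+h_2)\times(-h_3,0]$ with all $h_i\in(h,2h)$ and with $|w|>\delta'$ on the three sides in the strip. Real points lie in small boxes of the same shape, by continuity. Take a finite subcover that is symmetric about the imaginary axis and has no side on $\operatorname{Re}z=\pm A'$.

The lower boundary of the union is a staircase $\Gamma$ of depth at most $\delta$. On $\Gamma$ we have $\delta'<|w|<\delta$, and $|w|<\delta$ below it down to depth 1.

The length of $\Gamma$ over any unit interval is bounded by an absolute constant. Indeed, add the boxes meeting that interval in order of decreasing depth. A box whose base meets an earlier base does not increase the total vertical variation. The other boxes have disjoint bases, and each adds at most twice its width.

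**The joined function.** Let $\mathcal Q=[-A',A']\times[-3,3]$, and let $\Omega$ be the part of $\mathcal Q$ between $\Gamma+2i$ and its mirror image. Define
$$F(z)=\begin{cases}\Psi(z)/\beta(\operatorname{Re}z)&\text{in }\Omega,\\ \Phi(z-2i)&\text{above }\Omega,\end{cases}\qquad F(\bar z)=\overline{F(z)}.$$
By Lemma 5, $F$ is well defined, and $\log F$ jumps by $O(\delta)$ across the staircases. On the horizontal sides of $\mathcal Q$, $F=-1+O(\delta)$.

By (c), there are no $x_j$ near $\pm A'$. So $\Phi$ converges uniformly along the vertical sides, and $\Gamma$ meets them at a depth bounded away from zero. Pass to a subsequence on which this depth converges. By (b) and (c), $\log F$ is then bounded on these sides.

Including the jumps, the argument of $F$ changes by $\pi n_++O(\delta)$ from $A'$ to $A'+3i$, and by $\pi n_-+O(\delta)$ from $-A'+3i$ to $-A'$. The integers $n_\pm$ are odd and eventually constant.

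Since $\gamma(A')\to0$, property (a) lets us use Lemma 5 at $x=A'$ for every $\eta$. With (b), it shows that $\Psi_\infty(z)$ is a positive constant times $\Phi_\infty(z-2i)(1+O(\delta))$ from the staircase up to height 2. By (35), $\operatorname{Re}\Phi_\infty(z-2i)\le-\frac12$ from height 2 to height 3, so also $\operatorname{Re}\Psi_\infty(-R+2i)<0$. This gives the comparison of arguments in part 2 of Lemma 3. Some $\xi_j$ exceeds $-R$ when $R_0$ is large, by (32).

### C. The Argument Principle

Put $\omega=\bar\partial F/F$ in $\Omega$, and $\omega=0$ elsewhere. In the upper half of $\Omega$, (20) gives
$$\omega=\frac i2\,\alpha\,\frac{\overline\Psi}\Psi-\frac{\beta'}{2\beta},\tag{39}$$
which is bounded independently of $S$ and $\delta$. Its Cauchy transform
$$\Lambda(z)=\frac1\pi\iint\frac{\omega(\zeta)}{z-\zeta}\,d^2\zeta$$
has a modulus of continuity independent of $S$, because $\mathcal Q$ has bounded height. The function $F_0=Fe^{-\Lambda}$ is meromorphic on each of the three pieces of $\mathcal Q$.

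Each $x_j\in(-A',A')$ contributes a double zero and two simple poles $x_j\pm2i$. Call the remaining zeros, with multiplicity, the *surplus zeros* $\zeta_l$. For a polynomial $\varphi$, the argument principle and Green's formula give
$$\begin{aligned}&\sum_j\big[2\varphi(x_j)-\varphi(x_j+2i)-\varphi(x_j-2i)\big]+\sum_l\varphi(\zeta_l)\\&\qquad=\frac1{2\pi i}\oint_{\partial\mathcal Q}\varphi\,d\log F+\frac1\pi\iint_\Omega\varphi'\omega+O\big(\delta A\sup_{\mathcal Q}|\varphi'|\big).\end{aligned}\tag{40}$$
The error comes from integrating the jumps along the staircases by parts. The endpoint terms are included in $d\log F$.

Taking $\varphi=1$ shows that there are exactly $n_++n_-$ surplus zeros. Taking $\varphi=z^2/A^2$ then shows that $M=O(A^2)$. Let $\kappa$ and $\kappa_0$ be subsequential limits of $A^{-2}\sum_j\delta_{x_j/A}$ and $\sum_l\delta_{\operatorname{Re}\zeta_l/A}$.

If $\alpha=0$, then $F(-\bar z)=\overline{F(z)}$, so $n_+=n_-$. Real zeros have even order because $G\ge0$. The surplus zeros off the imaginary axis therefore come in fours. Their total number is $2n_+\equiv2\pmod4$, so at least two lie on that axis. This proves part 1 of Lemma 3.

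Now take $\varphi(z)=\psi(z/A)$, with $\psi$ a real polynomial. The left side of (40) tends to that of (22). The boundary integral equals $n_+\psi(1)+n_-\psi(-1)+O(\delta\|\psi\|_{C^1})+o(1)$.

Next, $\beta'/\beta=-x/(2S)+\gamma'/\gamma$, and the average of $|\gamma'/\gamma|$ over $[-A',A']$ tends to zero by (13). Since $\Omega$ has height $4-O(\delta)$, the second term of (39) contributes
$$\frac u\pi\int_{-1}^1t\psi'(t)\,dt+O(\delta\|\psi\|_{C^1})+o(1).$$

### D. The Oscillating Term

It remains to show that the first term of (39) averages out. Let $z_0=x+iy$ satisfy $2\delta\le y\le2-2\delta$ and $|x|\le A'-1$, and lie at distance at least 1 from the surplus zeros.

Apply the residue theorem to $F_0'(z)/\big((z-z_0)F_0(z)\big)$ on the three pieces. The term $\oint_{\partial\mathcal Q}\Lambda(z)(z-z_0)^{-2}dz$ vanishes, since $\Lambda$ is holomorphic outside $\mathcal Q$ and decays at infinity. After integration by parts, the other boundary and jump terms are bounded independently of $S$. Hence, for fixed $\delta$,
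$$\frac{F_0'}{F_0}(z_0)=\sum_{|x_j|<A'}\frac8{(z_0-x_j)\big((z_0-x_j)^2+4\big)}+O(1).$$
Taking imaginary parts gives $\partial_x\arg F_0=-\ell(x)+O(1)$, where
$$\ell(x)=\sum_{|x_j|<A'}\frac{8y\big(3(x-x_j)^2+4-y^2\big)}{|(z_0-x_j)^3+4(z_0-x_j)|^2}.$$

Every term is positive and has bounded logarithmic derivative, so $|\ell'|=O(\ell)$. In the bulk limit $\ell\to\infty$, because the atomic measures $\sigma(x+\cdot)$ tend to Lebesgue measure. Integration by parts then shows that the integral of $\exp(2i\int\ell)$ over any bounded bulk interval tends to zero.

The function $\overline\Psi/\Psi$ is this exponential times a bounded equicontinuous factor. Its integrals over such intervals therefore tend to zero as well. The excluded heights contribute $O(\delta\|\psi\|_{C^1})$ to (40). The neighborhoods of the edges and of the boundedly many surplus zeros contribute $o(1)$.

This proves (22) for polynomials, and by density for all $\psi\in C^2[-1,1]$. $\blacksquare$
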